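\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PE}{\mathrm{PE}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\yes}{$\checkmark$}
\newcommand{\no}{$\times$}

\title{Efficient and False-Name-Proof Lotteries for Locating a Public Good\\
Exist on Cacti but Not in the Plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to locate one facility by lottery when agents can cast fake
ballots and care about their expected distance to it. We look for anonymous
social choice functions that are false-name-proof in expectation and Pareto
efficient ex post. For a public good, such a function exists on every cactus
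graph, and hence on every cycle. Cacti are exactly the connected graphs all of
whose subdivisions admit one with any prescribed target, a vertex that wins
whenever it receives a ballot. Our main result is that, even without a target,
no such function exists in the Euclidean plane or in any other normed plane.
None exists on a grid with two sufficiently long sides, or on a finite graph
with minimum degree at least three and girth at least 180. Every connected graph
of sufficiently large treewidth has a subdivision on which none exists. For a
public bad, one exists on every cycle and every two-dimensional grid.
\end{abstract}

\section{INTRODUCTION}

Many collective decisions are made by participants whose identities cannot be
verified. A social choice function for such a setting should be
\emph{false-name-proof}: nobody should gain by lying or by voting several
times. It should also be \emph{Pareto efficient}. These requirements conflict
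when preferences are unrestricted~\cite{conitzer}. They are compatible when the
agents choose the location of a public good on a line or a tree, each wanting it
nearby~\cite{todo11}.

Todo, Okada, and Yokoo~\cite{source} asked which other networks allow both
properties. For deterministic functions they proved that a cycle of length six
and a $3\times3$-grid are already too complicated, and they proposed randomized
functions as a subject for further work.

There is reason to expect much from randomization. If each agent has a single
ballot, random dictatorship is anonymous, truthful, and ex post efficient in
\emph{every} metric space, so the structure of the network no longer matters.
It is useless against fake ballots, but some other lottery might take its
place. The deterministic proofs do not exclude this. They proceed through a
short list of possible outcomes, whereas a lottery can offset a manipulator's
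gain in one realization by a loss in another.

This paper therefore asks on which structures randomization reconciles
false-name-proofness with efficiency. Throughout, functions are anonymous,
agents evaluate lotteries by expected distance, and efficiency is ex post.
Table~\ref{tbl} lists the answers.

\begin{table}[t]
\caption{Existence (\yes) and nonexistence (\no) of anonymous randomized social
choice functions that are false-name-proof in expectation and ex post Pareto
efficient. ``Long'', ``high'', and ``large'' refer to absolute constants that we
do not compute.}
\label{tbl}
\centering\footnotesize
\renewcommand{\arraystretch}{1.3}
\medskip
\begin{tabular}{l||l|l|l}
 & Cycles and cacti & Hypergrids & Other structures\\ \hline\hline
Single- & Any cactus \yes\ (Thm.~\ref{thm:cactus})
 & Two long sides \no\ (Thm.~\ref{thm:grid})
 & Any normed plane \no\ (Thm.~\ref{thm:plane})\\
Peaked & & High dimension \no\ (Thm.~\ref{thm:grid})
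 & Degrees $\ge3$, girth $\ge180$ \no\ (Thm.~\ref{thm:girth})\\
 & & & Some subdivision of any graph\\
 & & & \quad of large treewidth \no\ (Thm.~\ref{thm:tw})\\ \hline
Single- & Any cycle \yes\ (Thm.~\ref{thm:dipcycle})
 & Any 2-D grid \yes\ (Thm.~\ref{thm:dipgrid}) & \\
Dipped & & & \\ \hline
\end{tabular}
\end{table}

For a public good, randomization removes the obstruction caused by a cycle. A
rule based on a stopped random walk works on cycles of every length, and it
extends to all cactus graphs. Like the target rules on trees, it lets the
designer fix a status quo that any single agent can enforce. If this is required
for every status quo and every subdivision of the network, cacti are the only
possible networks (Theorem~\ref{thm:iff}).

Randomization does not remove the obstruction caused by a second dimension. Our
main result is an impossibility for every norm on the plane, including the
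Euclidean and Manhattan norms. We transfer it to sufficiently large grids, and
to a suitable subdivision of every connected graph of sufficiently large
treewidth. A separate argument excludes finite graphs with minimum degree at
least three and girth at least 180, although they look locally like trees. These
impossibilities need no status quo, and they use only manipulations in which an
agent votes sincerely and adds further ballots.

For a public bad, lotteries succeed on every cycle and every two-dimensional
grid. Goods and bads thus have opposite answers on large two-dimensional grids.

\section{RELATED WORKS}

Truthful location on a line was characterized by Moulin~\cite{moulin}. Schummer
and Vohra~\cite{sv} and Dokow et al.~\cite{dokow} showed that continuous cycles
and long discrete cycles force deterministic onto rules to be dictatorial or
nearly so. For lotteries in higher dimensions, Tang et al.~\cite{tang} studied
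group-strategyproofness in strictly convex spaces, and recent papers bound the
approximation of the maximum cost by truthful
mechanisms~\cite{hastings,nguyen}. Those works concern a fixed set of
identities.

False-name-proofness originates in auction theory~\cite{yokoo}. Todo et
al.~\cite{todo11} brought it to facility location. Its connection with
population monotonicity, which underlies our Lemma~\ref{lem:set}, was developed
there and by Bu~\cite{bu} and Ono et al.~\cite{ono}, the last of whom considered
lotteries on a discrete line. In the literature on solidarity axioms,
Klaus~\cite{klaus} studied deterministic target rules on trees and in Euclidean
spaces, Ehlers and Klaus~\cite{ek} studied probabilistic ones on a line, and
Gordon~\cite{gordon} showed that efficient deterministic rules with these
properties exist on a cycle only when it is very small.

The closest works are those of Todo, Okada, and Yokoo~\cite{source} and Nehama
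et al.~\cite{nehama}, together with the computer search of Okada et
al.~\cite{okada}. They address the existence of deterministic functions. The way
we join blocks in Theorem~\ref{thm:cactus} adapts the recursive construction
of~\cite{nehama}.

Alon et al.~\cite{alon} gave a truthful lottery on the continuous circle that
depends only on the set of reported points. Any such mechanism is
false-name-proof, so the usefulness of randomization on a circle is implicit in
their work. Their lottery uses midpoints, which need not be vertices, and it has
no target, which is what we need in order to join cycles. The growing balls in
our proof of Theorem~\ref{thm:girth} follow the idea of their lower bound for
trees.

\section{PRELIMINARIES}

Let $(V,d)$ be a metric space of locations. Usually it is the vertex set of a
finite, connected, simple, unweighted graph $\Gamma$ with the shortest path
distance. A \emph{subdivision} of a graph replaces each edge by a path with at
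least one edge. Up to scale, this amounts to choosing positive rational edge
lengths. A \emph{cactus} is a connected graph each of whose blocks is an edge or
a cycle. A \emph{hypergrid} of dimension $k$ is a Cartesian product of $k$
paths, each with at least one edge. The \emph{girth} of a graph is the length of
its shortest cycle.

A profile is a nonempty finite list of ballots, each naming a location, and the
supply of identities is unlimited. A \emph{social choice function} $f$ maps each
profile $\theta$ to a lottery $f(\theta)$, that is, a Borel probability measure
on $V$. As in~\cite{source}, we assume anonymity: $f$ depends only on the
multiset of ballots. The cost of an agent located at $v$ is
\[
c_v(\theta)=\E_{X\sim f(\theta)}\,d(v,X)
\]
if preferences are \emph{single-peaked} (a public good), and the negative of
this quantity if they are \emph{single-dipped} (a public bad).

\begin{definition}[False-Name-Proofness]
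A social choice function is \emph{false-name-proof} if, whatever the other
ballots are, an agent at $v$ cannot lower $c_v$ by replacing one ballot for $v$
with any nonempty finite list of ballots.
\end{definition}

\begin{definition}[Pareto Efficiency]
Let $S$ be the set of reported locations. A location $y$ \emph{dominates} $x$ if
every agent in $S$ weakly prefers $y$ to $x$ and some agent in $S$ strictly
prefers it. Let $\PE(S)$ be the set of undominated locations. A social choice
function is \emph{Pareto efficient} if, at every profile, its outcome lies in
$\PE(S)$ with probability one.
\end{definition}

\begin{definition}[Target]
A social choice function has \emph{target} $z$ if it chooses $z$ with
probability one whenever some ballot names $z$.
\end{definition}

A \emph{set rule} is a social choice function that depends only on $S$. For a
set rule we write $f(S)$ and $c_v(S)$, and we abbreviate $S\cup\{w\}$ to $S+w$.
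Consider the following monotonicity and participation conditions on nonempty
finite sets:
\begin{align}
c_v(S)&\le c_v(T) &&\text{whenever } v\in S\subseteq T,\tag{M}\\
c_w(S+w)&\le c_w(S) &&\text{for all } S \text{ and } w.\tag{P}
\end{align}

\begin{lemma}\label{lem:set}
A set rule satisfying \textup{(M)} and \textup{(P)} is false-name-proof.
Conversely, if a false-name-proof and Pareto efficient social choice function
exists, then so does a Pareto efficient set rule satisfying \textup{(M)}, with
the same target if there is one.
\end{lemma}

\begin{proof}
Suppose that the other agents report the set $R$, and that a manipulation by an
agent at $v$ produces $T\supseteq R$. Then $c_v(R+v)\le c_v(T+v)\le c_v(T)$. For
the converse, evaluate the given function on profiles with one ballot at each
point of $S$. An agent in $S$ can turn $S$ into $T$ by adding ballots, which
gives (M).
\end{proof}

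\section{SINGLE-PEAKED PREFERENCES}

Preferences are single-peaked throughout this section. We begin with two ways of
passing from a graph to a subgraph. Preserving distances does not by itself keep
efficient outcomes inside a subgraph, so each lemma has a further ingredient.

\begin{lemma}\label{lem:retract}
Let $\Gamma_0$ be a distance-preserving subgraph of $\Gamma$. Suppose that a map
$r:V(\Gamma)\to V(\Gamma_0)$ fixes every vertex of $\Gamma_0$ and does not
increase distances. If $\Gamma$ has a Pareto efficient set rule satisfying
\textup{(M)}, then so does $\Gamma_0$.
\end{lemma}

\begin{proof}
Let $S\subseteq V(\Gamma_0)$ and $x\in\PE(S)$. For $v\in S$ we have
$d(v,r(x))\le d(v,x)$, and efficiency of $x$ forces equality. Applying $r$ to
the outcome therefore preserves both efficiency and the costs in (M).
\end{proof}

\begin{lemma}\label{lem:long}
Let $H_0$ be a connected subgraph, with at least one edge, of a connected graph
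$H$. Every subdivision $\Gamma_0$ of $H_0$ extends to a subdivision $\Gamma$ of
$H$ in which $\Gamma_0$ is distance-preserving and
$\PE(S)\subseteq V(\Gamma_0)$ for all nonempty $S\subseteq V(\Gamma_0)$.
\end{lemma}

\begin{proof}
Let $\Delta$ be the diameter of $\Gamma_0$, and replace each edge outside $H_0$
by a path of length $3\Delta$. This creates no shortcuts. Let $x$ lie outside
$\Gamma_0$, and let $u$ be a nearest vertex of $\Gamma_0$. If $d(x,u)>\Delta$,
then $u$ dominates $x$. Otherwise $x$ is on a new path ending at $u$, and every
route from $x$ to $\Gamma_0$ passes through $u$ or has length at least
$2\Delta$. Again $u$ dominates $x$.
\end{proof}

\subsection{Single-Peaked Preferences on Cycles and Cacti}

Fix a vertex $z$ of a cycle, and rescale the cycle to have circumference $2$.
Cutting at $z$ identifies the other vertices with points of $(0,2)$. For
$z\notin S$, put
\[
a=\min S,\qquad b=\max S,\qquad \alpha=a,\qquad \beta=2-b .
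\]
The \emph{random walk rule} chooses $z$ if $z\in S$ or $b-a>1$. Otherwise it
chooses $a$ with probability $\beta/(\alpha+\beta)$ and $b$ with probability
$\alpha/(\alpha+\beta)$. This is the distribution of the first reported vertex
visited by a simple random walk from $z$.

\begin{example}
On the cycle $v_1,\dots,v_6$ with $z=v_1$, the set $\{v_3,v_4,v_5\}$ yields
$v_3$ or $v_5$ with equal probability, and each agent has cost $1$ in units of
edges. A fake ballot for $v_2$ changes the lottery to $v_2$ with probability
$2/3$ and $v_5$ with probability $1/3$. The three costs rise to $4/3$, $5/3$,
and $2$.
\end{example}

\begin{lemma}\label{lem:cycle}
The random walk rule is Pareto efficient, has target $z$, and satisfies
\textup{(M)} and \textup{(P)}.
\end{lemma}

\begin{proof}
Reported locations are always efficient. For $y\ne z$, the points of the circle
that are at least as close to $y$ as to $z$ form a closed half circle avoiding
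$z$. Hence $z$ is also efficient when $b-a>1$.

If $z\in S$ or $b-a>1$, every superset of $S$ also yields $z$, and both
conditions are trivial. So assume that $z\notin S$ and $\alpha+\beta\ge1$.

For (M), let $v\in[a,b]$. Then
\[
c_v(S)=\frac{\beta(v-a)+\alpha(b-v)}{\alpha+\beta}
      =v-\frac{2\alpha}{\alpha+\beta}\,(v+\beta-1).
\]
Since $v+\beta\ge\alpha+\beta\ge1$, this cost is at most $v$ and is
nonincreasing in $\alpha$. By reflection it is at most $2-v$ and is
nonincreasing in $\beta$. Adding ballots either weakly lowers $\alpha$ and
$\beta$ within the region $\alpha+\beta\ge1$, or changes the cost to
$d(v,z)=\min\{v,2-v\}$. This proves (M).

Condition (P) is clear if $w=z$ or $w\in[a,b]$. By reflection, assume $w>b$ and
put $t=2-w<\beta$. If $w-a\le1$, then
\[
c_w(S+w)=\frac{t}{\alpha+t}(w-a)\le\frac{\beta}{\alpha+\beta}(w-a)\le c_w(S).
\]
If $w-a>1$, then $c_w(S+w)=t$ and $d(w,a)=t+\alpha$, while $d(w,b)$ is either
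$t+b$ or $\beta-t$. In the first case both distances exceed $t$. In the second,
\[
c_w(S)=\frac{\beta(t+\alpha)+\alpha(\beta-t)}{\alpha+\beta}
      =t+\frac{2\alpha(\beta-t)}{\alpha+\beta}\ge t.\qedhere
\]
\end{proof}

\begin{thm}\label{thm:cactus}
For every cactus and every vertex $z$, there is a false-name-proof and Pareto
efficient social choice function with target $z$.
\end{thm}

\begin{proof}
We construct an efficient set rule with target $z$ satisfying (M) and (P). On a
single edge, choose the target if it is reported and the other vertex otherwise.
On a cycle, use Lemma~\ref{lem:cycle}. Every cactus with an edge is obtained
from a block containing $z$ by attaching blocks one at a time.

Suppose then that $\Gamma$ is the union of $\Gamma_1$ and $\Gamma_2$, whose
vertex sets $V_1$ and $V_2$ meet only in $u$. Let $f_1$ and $f_2$ be rules of
the required kind on them, with targets $z$ and $u$. Let $\pi$ fix $V_1$ and
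send $V_2$ to $u$. Define
\[
f(S)=\begin{cases} f_2(S)&\text{if } S\subseteq V_2,\\
                   f_1(\pi(S))&\text{otherwise.}\end{cases}
\]
This rule has target $z$, because $z\in S\subseteq V_2$ implies $z=u$.

If $S\subseteq V_2$, then $u$ dominates every vertex outside $V_2$, so the
outcome remains efficient in $\Gamma$. Otherwise the outcome $y$ lies in $V_1$,
and we use
\begin{equation}\label{eq:gate}
d(v,x)=d(v,\pi(v))+d(\pi(v),x)\qquad(v\in V,\ x\in V_1).
\end{equation}
By \eqref{eq:gate}, no vertex of $V_1$ dominates $y$. If a vertex of
$V_2\setminus\{u\}$ dominated $y$, every agent in the nonempty set
$S\setminus V_2$ would strictly prefer $u$ to $y$. Then $u$ would dominate $y$
for $\pi(S)$, which is impossible.

When the two sets in (M) or (P) fall under the same case of the definition, the
inequality follows from that for $f_2$, or from that for $f_1$ and
\eqref{eq:gate}. In the remaining case of (M) we have $v\in S\subseteq V_2$ and
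$T\not\subseteq V_2$, and
\[
c_v(S)\le c_v(S+u)=d(v,u)\le c_v(T).
\]
In the remaining case of (P) we have $S\subseteq V_2$ and $w\notin V_2$.
Condition (P) for $f_1$ at the set $\{u\}$ gives
$c_w(S+w)\le d(w,u)\le c_w(S)$.
\end{proof}

\begin{thm}\label{thm:iff}
A connected graph $H$ is a cactus if and only if, for every subdivision $\Gamma$
of $H$ and every vertex $z$ of $\Gamma$, there is a false-name-proof and Pareto
efficient social choice function on $\Gamma$ with target $z$.
\end{thm}

\begin{proof}
Subdivisions of cacti are cacti, so one direction is Theorem~\ref{thm:cactus}.
If $H$ is not a cactus, it has two vertices $s,t$ joined by three internally
disjoint paths. Subdivide these to a common length $2h$ with $h\ge2$, and apply
Lemma~\ref{lem:long}. We may then work inside the three paths. Write $(i,k)$ for
the vertex of path $i$ at distance $k$ from $t$, and let $m_i=(i,h)$.

Suppose that an efficient set rule with target $s$ satisfies (M). Then
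\begin{equation}\label{eq:target}
c_v(S)\le c_v(S+s)=d(v,s)\qquad(v\in S).
\end{equation}
For $S_1=\{t,m_1,m_2,m_3\}$, each $m_i$ has cost at most $h$, and these three
vertices have pairwise distance $2h$. The outcome therefore lies almost surely
on a shortest path between each two of them, so it is $s$ or $t$. Since $t$
dominates $s$, we get $c_t(S_1)=0$. By (M), the set $S_2=\{t,m_1\}$ also yields
$t$, and hence $c_{m_1}(S_2)=h$.

Now let $S_3=\{t,m_1,p,q\}$ with $p=(1,h+1)$ and $q=(2,h-1)$, and let $X$ be its
outcome. By \eqref{eq:target}, $c_p(S_3)\le h-1$ and $c_q(S_3)\le h+1$. Since
$d(p,q)=2h$, both are equalities, and $X$ lies almost surely on a shortest path
from $p$ to $q$. This excludes $(3,k)$ for $0<k<2h$, whose distances to $p$ and
$q$ sum to at least $\min\{2h+2k,\,4h-2,\,6h-2k\}>2h$.

On the cycle formed by the first two paths, $p$ and $q$ are antipodal. Every
vertex of the open half containing $s$ is dominated by its mirror image in the
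half containing $t$ and $m_1$. So $X$ lies on the latter half, including its
ends. There $d(m_1,X)=d(p,X)-1$ unless $X=p$. Consequently
\[
h=c_{m_1}(S_2)\le c_{m_1}(S_3)=h-2+2\Pr[X=p].
\]
This forces $X=p$ almost surely, contradicting $c_p(S_3)=h-1>0$.
\end{proof}

\subsection{Single-Peaked Preferences in the Plane}

No target is assumed from now on. The following is our main result.

\begin{thm}\label{thm:plane}
For every norm on $\R^2$, there is no false-name-proof and Pareto efficient
social choice function on $\R^2$. The same holds in every finite-dimensional
normed space that has a linear projection of norm one onto a two-dimensional
subspace, in particular in $\R^k$ with the $\ell_p$ norm for $k\ge2$ and
$1\le p\le\infty$.
\end{thm}

Efficiency cannot be weakened to unanimity here: in an $\ell_p$ norm, the
coordinatewise minimum of the ballots satisfies (M) and (P).

We first treat an idealized problem in which the ballots fill a \emph{convex
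body}, a compact convex subset of $\R^2$ with nonempty interior. Fix a norm
$\|\cdot\|$. A \emph{monotone selection} assigns to each convex body $K$ a
probability measure $F(K)$ on $K$ such that
\[
C(v,K):=\int\|v-x\|\,dF(K)(x)
\]
satisfies $C(v,K)\le C(v,L)$ whenever $v\in K\subseteq L$. Note that $C(v,K)$ is
$1$-Lipschitz in $v$.

We show that no monotone selection exists. On a suitable thin parallelogram,
almost all the probability must lie near the two ends, since otherwise an agent
at one end could attract it by enlarging the parallelogram. This determines the
lottery on many other bodies, and the resulting values violate monotonicity.

Let $G$ be the group of maps $g(x)=\lambda_g x+b_g$ with real $\lambda_g\ne0$.
Call $F$ \emph{equivariant} if $F(gK)$ is the image of $F(K)$ under $g$ for all
$g\in G$ and all $K$.

\begin{lemma}\label{lem:avg}
If a monotone selection exists, then an equivariant one exists.
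\end{lemma}

\begin{proof}
The group $G$ is solvable, hence amenable as a discrete group~\cite{greenleaf}.
That is, there is a positive linear functional $\mathfrak m$ on all bounded real
functions on $G$, with $\mathfrak m(1)=1$, that is invariant under right
translations. By the Riesz representation theorem,
\[
\int\varphi\,d\bar F(K)
=\mathfrak m\Bigl(g\mapsto\int\varphi(g^{-1}x)\,dF(gK)(x)\Bigr)
\qquad(\varphi\text{ continuous on }K)
\]
defines a probability measure $\bar F(K)$ on $K$. Right invariance makes $\bar F$
equivariant. Its cost at $v$ is the mean of $C(gv,gK)/|\lambda_g|$, so it is
monotone.
\end{proof}

Call a unit vector $e$ \emph{regular} if there is a unit vector $w$ with
$\|w+se\|=1+o(s)$ as $s\to0$. Such a $w$ is not parallel to $e$. There are two
nonparallel regular vectors. Indeed, the norm is differentiable on a dense set,
and at each point of this set the kernel of the derivative contains a regular
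vector. If all these kernels were one line $\R e$, convexity would give
$\|w-e\|\ge\|w\|$ for a dense set of $w$. This fails near $w=e$.

\begin{lemma}\label{lem:thin}
Let $F$ be an equivariant monotone selection, and let $e$ be regular, with $w$
as above. Put $P_\tau=\{se+tw:|s|\le1,\ |t|\le\tau\}$. As $\tau\downarrow0$, the
measure $F(P_\tau)$ converges weakly to the fair lottery on $\{e,-e\}$.
\end{lemma}

\begin{proof}
Fix $0<\tau<1$ and let $X\sim F(P_\tau)$. Choose $v=e+t_0w$ with $|t_0|\le\tau$
that is not an atom of $F(P_\tau)$, and write
\[
u=v-X=\alpha e+\beta w,\qquad 0\le\alpha\le2,\quad|\beta|\le2\tau .
\]
Almost surely $u\neq0$. For $h>0$, let $g$ be the dilation with ratio $1+h$ and
center $v-2e\in P_\tau$. Then $gP_\tau\supseteq P_\tau$ and $v-gX=(1+h)u-2he$.
Monotonicity and equivariance give
\[
\E\|(1+h)u-2he\|-\E\|u\|\ge0 .
\]
Divide by $h$ and let $h\downarrow0$. The difference quotients are bounded by
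$\|u-2e\|$, so dominated convergence yields
\begin{equation}\label{eq:deriv}
\E\bigl[\|u\|-2\sigma(u)\bigr]\ge0,
\qquad\text{where }\ \sigma(u)=\lim_{h\downarrow0}\frac{\|u\|-\|u-he\|}{h}.
\end{equation}

The number $\sigma(u)$ is the left derivative at $\alpha$ of the convex function
$s\mapsto\|se+\beta w\|$. If $\beta\ne0$, this function has derivative zero at
$s=0$ by regularity, so $\sigma(u)\ge0$. If $\beta=0$ and $u\ne0$, then
$\sigma(u)=1$. For $\alpha>0$, convexity also gives
\[
\sigma(u)\ge\frac{\|u\|-|\beta|}{\alpha}\ge1-\frac{4\tau}{\alpha}.
\]
Since $\|u\|\le\alpha+2\tau$, the integrand in \eqref{eq:deriv} is at most
$3\sqrt\tau$ when $\alpha\le\sqrt\tau$, and at most $\alpha-2+10\sqrt\tau$ when
$\alpha>\sqrt\tau$. Therefore
\[
\E\bigl[(2-\alpha)\,\mathbf 1_{\{\alpha>\sqrt\tau\}}\bigr]\le10\sqrt\tau .
\]
It follows that every weak limit point is supported on $\{e,-e\}$. The two
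points have equal weight, because $-P_\tau=P_\tau$ and $F$ is equivariant.
\end{proof}

\begin{lemma}\label{lem:rigid}
Let $F$ be an equivariant monotone selection, let $e$ be regular, and let $K$ be
a convex body.
\begin{itemize}
\item[(a)] If $\pm e\in K$ and all other points of $K$ have norm less than one,
then $F(K)$ is the fair lottery on $\{e,-e\}$.
\item[(b)] If $K$ lies in the closed unit ball centered at $z$, then
$C(p,K)\le1$ for every $p\in K\cap(z+\R e)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Take $q$ in the interior of $K$ and $0<\eta<1$. The map
$g(x)=(1-\eta)x+\eta q$ sends the segment $[-e,e]$ into the interior of $K$, so
$gP_\tau\subseteq K$ for small $\tau$. For $v\in[-e,e]$, Lemma~\ref{lem:thin}
gives
\[
C(gv,K)\ge C(gv,gP_\tau)=(1-\eta)\,C(v,P_\tau)\longrightarrow1-\eta
\qquad(\tau\downarrow0).
\]
Letting $\eta\downarrow0$, we obtain $C(v,K)\ge1$. For $v=0$ this forces $F(K)$
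to be supported on $\{e,-e\}$. For $v=\pm e$ it forces equal weights.

(b) For $R>1$, let $L=\conv(K\cup\{z\pm Re\})$. All points of $L$ other than
$z\pm Re$ are at distance less than $R$ from $z$. By (a) and equivariance,
$F(L)$ is the fair lottery on $z\pm Re$. As $p$ lies between these points,
$C(p,K)\le C(p,L)=R$. Let $R\downarrow1$.
\end{proof}

\begin{lemma}\label{lem:none}
For every norm on $\R^2$, there is no monotone selection.
\end{lemma}

\begin{proof}
Suppose that one exists. By Lemma~\ref{lem:avg} we may take it to be
equivariant. Let $e,e'$ be nonparallel regular vectors, and put
$\lambda=\|e+e'\|$ and $\mu=\|e-e'\|$. The triangle inequality gives
$\lambda+\mu\ge2$.

Suppose first that $\lambda+\mu>2$. Choose $p=\rho e'$ with $0<\rho<1$ and
$\|p+e\|+\|p-e\|>2$, and let $K=\conv\{e,-e,p\}$. Lemma~\ref{lem:rigid}(a),
applied to $e$, gives $C(p,K)>1$. Part (b), applied to $e'$ with $z=0$, gives
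$C(p,K)\le1$, a contradiction.

Suppose now that $\lambda+\mu=2$. Consider the unit vectors $y=(e+e')/\lambda$
and $y'=(e-e')/\mu$. The unit vectors $e$ and $e'$ lie strictly inside the
segments $[y,y']$ and $[y,-y']$, respectively, so both segments lie on the unit
sphere. The unit ball is thus a parallelogram, and in suitable coordinates the
norm is $\max\{|x_1|,|x_2|\}$. In these coordinates $(1,0)$ is regular, with
$w=(0,1)$. Let $p=(3/4,3/4)$ and $K=\conv\{(1,0),(-1,0),p\}$. Part (a) gives
$C(p,K)=5/4$, while part (b) with $z=(0,3/4)$ gives $C(p,K)\le1$.
\end{proof}

We now return to finitely many ballots, in a form that also applies to graphs.
Let
\[
V_n=2^{-n}\mathbb Z^2\cap[-n,n]^2 .
\]

\begin{lemma}\label{lem:transfer}
Fix a norm on $\R^2$. There is no sequence of metric spaces $(M_n,d_n)$, with
$V_n\subseteq M_n$ as sets, and of Pareto efficient set rules $f_n$ on $M_n$
satisfying \textup{(M)}, that has the following property.

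\smallskip\noindent
\textup{(A)} For every convex body $K$ there are numbers $\varepsilon_n\to0$
such that, for all large $n$ and every $x\in\PE(V_n\cap K)$ in $M_n$, some
$y\in K$ satisfies
\[
\bigl|d_n(v,x)-\|v-y\|\bigr|\le\varepsilon_n\qquad\text{for all }v\in V_n\cap K.
\]
\end{lemma}

\begin{proof}
Suppose otherwise. We may assume $\varepsilon_n>0$. Given $K$, order a finite
$\varepsilon_n$-net of $K$, and send each efficient $x$ to the first net point
that satisfies the displayed inequalities with $2\varepsilon_n$. This map is
measurable. Let $F_n(K)$ be the image of $f_n(V_n\cap K)$ under it.

Fix one nonprincipal ultrafilter on the positive integers. Let $F(K)$ be the
limit of $F_n(K)$ along it, in the weakly compact space of probability measures
on $K$. If $K\subseteq L$ and $v\in K\cap V_m$ for some $m$, then (M) gives
\[
\int\|v-y\|\,dF_n(K)(y)\le\int\|v-y\|\,dF_n(L)(y)+o(1).
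\]
Hence $C(v,K)\le C(v,L)$. Such points $v$ are dense in $K$, so $F$ is a monotone
selection, contrary to Lemma~\ref{lem:none}.
\end{proof}

The last ingredient is a classical fact, for which we include a short proof.

\begin{lemma}[Wendell and Hurter~\cite{wh}]\label{lem:wh}
In a normed plane, for every nonempty finite set $S$ and every point $x$, there
is $y\in\conv S$ with $\|v-y\|\le\|v-x\|$ for all $v\in S$.
\end{lemma}

\begin{proof}
Consider $\conv S$ and the closed balls with center $v\in S$ and radius
$\|v-x\|$. All the balls contain $x$. Any two of them meet on the segment
joining their centers, hence within $\conv S$. So any three of these sets meet,
and Helly's theorem applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plane}]
Let $Q$ be the projection, which is the identity in the planar case, and
identify its range with $\R^2$. Let $S\subseteq\R^2$ be finite and $x\in\PE(S)$.
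Lemma~\ref{lem:wh} provides $y\in\conv S$ with
$\|v-y\|\le\|v-Qx\|\le\|v-x\|$ for all $v\in S$. Since $x$ is efficient, these
are equalities. Thus (A) holds when every $M_n$ is the given space. Apply
Lemmata~\ref{lem:set} and~\ref{lem:transfer}.
\end{proof}

\subsection{Single-Peaked Preferences on Hypergrids}

\begin{thm}\label{thm:grid}
There is an integer $m_0$ with the following property. If the factors of a
hypergrid can be divided into two groups, each with at least $m_0$ edges in
total, then the hypergrid has no false-name-proof and Pareto efficient social
choice function. This includes every $l\times m$-grid with $l,m>m_0$, and every
hypergrid of dimension at least $2m_0$.
\end{thm}

\begin{proof}
Let $M_n=V_n$ with the Manhattan distance, which is a rescaled square grid. We
verify (A). Let $x\in\PE(S)$ with $S=V_n\cap K$, and take $y\in K$ from
Lemma~\ref{lem:wh}. We need to round $y$ to a vertex without hurting any agent.

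Measure lengths in grid units, and use the coordinates $p=x_1+x_2$ and
$q=x_1-x_2$. The norm becomes $\max\{|p|,|q|\}$, and the lattice consists of the
integer pairs with $p\equiv q\pmod 2$. For $v\in S$, the ball with center $v$
and radius $\|v-x\|$ is a square whose four bounding coordinates all have the
parity of $p(x)$. The intersection of these balls is a rectangle with the same
property, and it contains $y$. Round both coordinates of $y$ to a nearest
integer of that parity. This gives a lattice point $y'$ in the rectangle, within
one grid unit of $y$.

For large $n$ we have $y'\in V_n$, so efficiency of $x$ implies
$\|v-x\|=\|v-y'\|$ for all $v\in S$. Hence (A) holds with
$\varepsilon_n=2^{-n}$. By Lemma~\ref{lem:transfer}, some square grid has no
efficient set rule satisfying (M). Let $m_0$ be the number of edges on its side.

Now take a hypergrid as in the statement, with coordinates starting at zero. In
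the product of one group of factors, choose a path
$\gamma(0),\dots,\gamma(m_0)$ such that the coordinates of $\gamma(i)$ sum to
$i$. It is a shortest path, and the map
$x\mapsto\gamma(\min\{m_0,\sum_jx_j\})$ fixes it and does not increase
distances. The product of the maps for the two groups sends the hypergrid onto a
copy of the above square grid. Lemmata~\ref{lem:set} and~\ref{lem:retract}
complete the proof.
\end{proof}

\subsection{Single-Peaked Preferences on General Graphs}

Theorem~\ref{thm:iff} identified the networks that work for all subdivisions and
all targets. Even without targets, such a network must have bounded treewidth.
We use the theorem of Robertson and Seymour~\cite{rs} that, for every planar
graph $R$, the graphs with no $R$ minor have bounded treewidth.

\begin{thm}\label{thm:tw}
There is an integer $w_0$ such that every connected graph of treewidth greater
than $w_0$ has a subdivision with no false-name-proof and Pareto efficient
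social choice function.
\end{thm}

\begin{proof}
We use the Euclidean norm and write $\eta=2^{-n}$. Draw all segments between
points of $V_n$ and put a vertex at every crossing, obtaining a planar graph
$R_n$. From any point $y$ of the drawing, one can reach $V_n$ within length
$2\eta$ by following a segment to a grid line and then following that line. The
distance along the drawing from $v\in V_n$ to $y$ therefore lies between
$\|v-y\|$ and $\|v-y\|+4\eta$.

If the theorem fails, then for every $n$ there is a connected graph $H_n$ with
an $R_n$ minor all of whose subdivisions admit such a function. Form a subgraph
of $H_n$ from a spanning tree of each branch set of the minor and one connecting
edge for each edge of $R_n$. Give it positive rational edge lengths so that the
tree edges have total length at most $\eta$, and the lengths of the connecting
edges differ from those in the drawing by at most $\eta$ in total. Subdivide
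accordingly and extend by Lemma~\ref{lem:long}. Let $(M_n,d_n)$ be the resulting
subdivision of $H_n$, scaled to these lengths. Identify each $v\in V_n$ with a
vertex of its branch set.

Let $K\subseteq[-n,n]^2$ be a convex body of diameter $D$ that meets $V_n$, and
let $x\in\PE(V_n\cap K)$. By Lemma~\ref{lem:long}, $x$ belongs to the subdivided
subgraph. Contracting the trees, and mapping the connecting edges
proportionally, sends $x$ to a point $y$ of the drawing. This changes distances
by at most $2\eta$, so
\[
\bigl|d_n(v,x)-\|v-y\|\bigr|\le6\eta\qquad(v\in V_n).
\]
The same estimate holds with $x=y$ equal to any point of $V_n$.

Let $y'$ be the point of $K$ nearest to $y$, and put $t=\|y-y'\|$. For $v\in K$
we have $\|v-y\|^2\ge\|v-y'\|^2+t^2$, and hence
\[
\|v-y\|-\|v-y'\|\ge\sqrt{D^2+t^2}-D .
\]
If the right side exceeded $13\eta$, a point of $V_n$ within distance $\eta$ of
$y'$ would dominate $x$. Thus $t\to0$ uniformly in $x$ as $n\to\infty$, and $y'$
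satisfies (A) with error $6\eta+t$. This contradicts
Lemmata~\ref{lem:set} and~\ref{lem:transfer}.
\end{proof}

The next impossibility needs no subdivision, and its constant is explicit.

\begin{thm}\label{thm:girth}
A finite connected graph with minimum degree at least three and girth at least
$180$ has no false-name-proof and Pareto efficient social choice function.
\end{thm}

\begin{proof}
We first show that $\PE(U)=U$ if any two vertices of $U$ are joined within $U$
by a path of length at most $60$. Let $x\notin U$, and let $u\in U$ be nearest
to $x$. Suppose that $d(v,x)<d(v,u)$ for some $v\in U$. Then
$d(x,u)\le d(x,v)<60$. Going from $x$ to $u$ and then within $U$ to $v$ gives a
path of length less than $120$ that is longer than $d(x,v)$. Together with a
shortest path from $x$ to $v$, it contains a cycle shorter than $180$. So there
is no such $v$, and $u$ dominates $x$.

Suppose that an efficient set rule satisfies (M). Let $o_0,o_1,\dots$ be a
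nonbacktracking random walk whose first directed edge is uniform. A given
nonbacktracking walk of length $r$ has probability proportional to
$\prod_{i=1}^{r-1}(\deg o_i-1)^{-1}$, which is unchanged by reversal. Hence
$(o_0,o_r)$ and $(o_r,o_0)$ have the same distribution. Writing $B_r(o)$ for the
ball of radius $r$, define for $1\le r\le20$
\[
a_r=\E\,c_{o_0}(B_r(o_0)),\qquad b_r=\E\,c_{o_r}(B_r(o_0)).
\]

Given $o_0$, draw $X$ from $f(B_r(o_0))$ independently of the walk. By the first
paragraph, $X\in B_r(o_0)$. Let $J$ be the number of initial edges shared by the
walk and the shortest path from $o_0$ to $X$. The degree bound gives
$\Pr[J\ge j]\le\frac13\,2^{1-j}$ for $j\ge1$, so $\E J\le2/3$. The girth bound
gives $d(o_r,X)=r+d(o_0,X)-2J$. Therefore
\[
b_r\ge r+a_r-4/3 .
\]
Moreover $B_r(o_0)\subseteq B_{2r}(o_r)$, so (M) gives $a_{2r}\ge b_r$ for
$r\le10$. Starting from $a_5\ge0$, we obtain $a_{10}\ge11/3$, $a_{20}\ge37/3$,
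and $b_{20}\ge31$.

Finally let $U=B_{20}(o_0)\cup B_{20}(o_{20})$. The outcome for $U$ lies in $U$,
and each $x\in U$ satisfies $d(o_0,x)+d(o_{20},x)\le60$. By (M) and reversal,
\[
62\le2b_{20}\le\E\bigl[c_{o_0}(U)+c_{o_{20}}(U)\bigr]\le60,
\]
a contradiction.
\end{proof}

\section{SINGLE-DIPPED PREFERENCES}

For a public bad, deterministic false-name-proof and Pareto efficient functions
exist on trees but not on cycles of length at least six~\cite{source}. We show
that lotteries handle all cycles and all two-dimensional grids.

\subsection{Single-Dipped Preferences on Cycles}

\begin{thm}\label{thm:dipcycle}
When preferences are single-dipped, every cycle has a false-name-proof and
Pareto efficient social choice function.
\end{thm}

\begin{proof}
Place the $k$ vertices at the integer points of a circle of circumference $k$.
Since $d(v,x)=k/2-d(v+k/2,x)$, we may replace each agent by one who wants to be
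close to her antipode. If $k$ is even, Theorem~\ref{thm:cactus} applies.

If $k$ is odd, the antipodes form a set $S$ of half-integer points, and we
measure costs by distance from them. Call $S$ \emph{short} if it lies in an arc
of length less than $k/2$. In that case let $[a,b]$ be the smallest such arc,
with length $L\le(k-1)/2$, and choose $a+\frac12$ or $b-\frac12$ with equal
probability. If $L=0$, the cost is $1/2$. If $L\ge1$, it is $L/2$ at the two
ends and $(L-1)/2$ at interior half-integer points. If $S$ is not short, choose
a uniformly random vertex, at cost $\kappa=(k^2+1)/(4k)$ for everyone.

For $L=0$, both outcomes are optimal. For $L\ge1$, only $a-\frac12$ is as good
for $a$ as $a+\frac12$, and it is worse for $b$. So $a+\frac12$ is efficient,
and likewise $b-\frac12$. If $S$ is not short, it lies in no closed half circle,
so every vertex is efficient.

Adding a point $w$ changes the lottery only if $S$ is short and $w\notin[a,b]$.
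The old costs in $S$ are then at most $\max\{L/2,1/2\}$. If $S+w$ is short, with
length $L'\ge L+1$, all new costs are at least $\max\{(L'-1)/2,1/2\}$, which
gives (M). The cost of $w$ changes from $L'-L/2$ to $L'/2$, which gives (P). If
$S+w$ is not short, (M) follows from $\kappa\ge\max\{(k-1)/4,1/2\}$. In this
case $w$ divides the complement of $[a,b]$ into two arcs of length at most
$(k-1)/2$. Hence $c_w(S)=(k-L+1)/2\ge(k+3)/4\ge\kappa$, which gives (P).
\end{proof}

\subsection{Single-Dipped Preferences on Grids}

\begin{thm}\label{thm:dipgrid}
When preferences are single-dipped, every two-dimensional grid has a
false-name-proof and Pareto efficient social choice function.
\end{thm}

\begin{proof}
Let coordinate $j$ range over $\{0,\dots,L_j\}$. Say that an agent at $v$
\emph{wants} $0$ in coordinate $j$ if $v_j>L_j/2$, and wants $L_j$ if
$v_j<L_j/2$. Her best locations are exactly the corners that agree with her
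wishes. Let $W_j$ be the set of ends wanted by some agent in coordinate $j$. We
use a lottery on corners whose $j$th coordinate is uniform on $W_j$, or is $0$
if $W_j$ is empty.

Costs depend only on these marginals. In each coordinate, adding an agent weakly
lowers the probability of any end that was already wanted, and weakly raises the
probability of the end she wants. So (M) and (P) hold, and it remains to realize
the marginals with efficient corners.

Call coordinate $j$ \emph{contested} if $|W_j|=2$. If no coordinate is
contested, the outcome is best for everyone. If exactly one is contested, each
outcome is best for an agent who wants its end in that coordinate. A dominating
location would have to be a corner that differs only in the other coordinate,
and nobody prefers that change.

Suppose that both are contested. For each of the four sides of the grid, there
is an agent all of whose best locations are corners on that side. At least one
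best location of any agent is efficient. The efficient corners therefore meet
all four sides, so they include two opposite corners. Choose each of these two
with probability $1/2$.
\end{proof}

This does not extend to all dimensions. On a binary cube, being far from a
vertex is equivalent to being close to its antipode, so Theorem~\ref{thm:grid}
also excludes single-dipped preferences on binary cubes of dimension at least
$2m_0$.

\section{CONCLUSIONS}

We have examined when anonymous lotteries can be false-name-proof in expectation
and Pareto efficient ex post. For a public good, they overcome the deterministic
impossibility on cycles and work on all cacti. They fail in every normed plane,
on grids with two sufficiently long sides, and on finite graphs with minimum
degree at least three and girth at least $180$. For a public bad, they work on
all cycles and all two-dimensional grids.

Three questions remain. Our proofs give no values for $m_0$ and $w_0$, and we do
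not know the smallest grid on which lotteries fail. Without a prescribed target,
the graphs that work under every subdivision include all cacti and have bounded
treewidth, but we have not characterized them. Finally, Theorem~\ref{thm:plane}
leaves open the normed spaces of dimension at least three that have no
projection of norm one onto a plane.

\end{document}
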